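# Stochastic Variance Reduced Sub-Gradient Method with Nearly Linear Convergence for Non-Smooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The FSVRG method of Shang, Liu, Cheng and Zhuo applies the SVRG estimator directly to sub-gradients, and its analysis for non-smooth components was left open. In that setting, FSVRG computes an auxiliary variable and discards it after each epoch. We show that restarting from this variable recovers an SVRG-type guarantee without smoothness. We consider strongly convex finite sums that satisfy strict complementarity and whose components have upper Lipschitz sub-differentials at the solution. Examples of such components are hinge losses, maxima of smooth functions, Euclidean norms and largest eigenvalues. After a warm start whose cost is independent of $\epsilon$, our method reaches accuracy $\epsilon$ with $\mathcal O(\log(1/\epsilon))$ full sub-gradients and $\widetilde{\mathcal O}(\log^2(1/\epsilon))$ stochastic ones. The number of full sub-gradients depends on neither the dimension nor any condition number, and for polyhedral losses a single one suffices. The method uses no function values, smoothing or proximal operators. We also prove that step sizes alone cannot give such a rate, even with exact sub-gradients.

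## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d}\ \phi(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where each $f_i:\mathbb R^d\to\mathbb R$ is convex and is accessed through its sub-gradients. Any regularizer is absorbed into the components. Following [1, 19], such problems fall into four classes:

- Case 1: smooth components and strongly convex (SC) $\phi$, e.g., ridge regression.
- Case 2: smooth components and general convex $\phi$, e.g., logistic regression.
- Case 3: non-smooth components and SC $\phi$, e.g., the support vector machine (SVM).
- Case 4: non-smooth components and general convex $\phi$, e.g., least absolute deviations.

In Case 1, SVRG [12] needs $\mathcal O((n+\kappa)\log(1/\epsilon))$ component gradients, where $\kappa$ is the condition number. Case 3 is much slower. The stochastic sub-gradient method needs $\mathcal O(1/\epsilon)$ steps [17], and variance reduction combined with smoothing remains polynomial in $1/\epsilon$ [1, 2, 11]. Geometrically decaying steps converge linearly, or nearly so, when $\phi$ grows sharply in every direction [3, 9, 22]. An SC objective, however, typically grows only quadratically along its kinks. Proximal and dual coordinate methods can converge linearly [20, 21], but they need the non-smooth structure in explicit form.

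Several deterministic methods exploit this structure without being given it. Normal tangent descent [5] locally needs $\mathcal O(\log^3(1/\epsilon))$ values and sub-gradients of $\phi$. It assumes quadratic growth and an active manifold, and it allows non-convexity. Bundle-level methods converge linearly on functions with $K$ smooth pieces [23], in $\mathcal O(K\sqrt\kappa\log(1/\epsilon))$ iterations [14]. They store $K$ cuts, where $K$ can be exponential in the number of kinks at the solution and is infinite for a Euclidean norm. The $\mathcal{VU}$-algorithm [15] also relies on a bundle subroutine. On Problem (1), each oracle call of these methods costs a full pass, so $n$ multiplies all of their constants.

Shang et al. [19] ran SVRG with momentum directly on sub-gradients. They reported good results on SVM and left the analysis open. Their non-smooth algorithm has a peculiar feature. Without projection, its momentum weight only rescales the step size, and its auxiliary variable is thrown away after each epoch. We ask whether this discarded variable can make variance reduction work in Case 3 as it does in Case 1.

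**Contributions:** We show that it can, at a logarithmic cost in the number of stochastic steps. Our main results are as follows.

- We design a variance reduced sub-gradient method that restarts alternately from the main and the auxiliary variable. Its coefficients are fixed in advance, and it stores $\mathcal O(1)$ vectors.
- Under two conditions at the solution, we prove that after a warm start its complexity is
$$\mathcal O\big(n\log(1/\epsilon)\big)+\widetilde{\mathcal O}\big(\kappa\chi\log^2(1/\epsilon)\big),$$
where $\chi$ measures the sharpness of the kinks. To our knowledge, this is the first bound of SVRG type for this class that uses only sub-gradients. Where both results apply, it also improves on the $\log^3(1/\epsilon)$ of [5], even for $n=1$.
- We prove that one full sub-gradient suffices for polyhedral losses. We also give an instance on which no step-size rule for the sub-gradient method beats $1/T^2$ locally.

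## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $x_\star$ for the minimizer of $\phi$. The oracle returns a fixed measurable selection $f_i'(x)\in\partial f_i(x)$, and $\phi'(x):=\frac1n\sum_i f_i'(x)$. Given a snapshot $\widetilde x$ and a uniformly random index $i_k$, the variance reduced estimator is
$$v_k=f'_{i_k}(x_{k-1})-f'_{i_k}(\widetilde x)+\phi'(\widetilde x).\tag{2}$$
Its conditional mean is $\phi'(x_{k-1})$. On $\mathbb R^d$, non-smooth FSVRG [19, Algorithm 2] starts an epoch at $x_0=y_0=\widetilde x$ and iterates
$$y_k=y_{k-1}-\eta v_k,\qquad x_k=\widetilde x+\theta(y_k-\widetilde x).\tag{3}$$
Its next snapshot is a weighted average of the $x_k$.

We use the $\mathcal{VU}$-decomposition of [13]. Let $V$ be the linear span of $\partial\phi(x_\star)$ and let $U=V^\perp$. The projections of a vector $x$ onto these subspaces are denoted by $x_V$ and $x_U$. The algorithm knows neither subspace.

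We also use Freedman's inequality [7]. If the martingale differences $\xi_k\le B$ have conditional variances that sum to at most $W$, then for $u>0$,
$$\mathbb P\Big(\sum_k\xi_k\ge u\Big)\le\exp\Big(-\frac{u^2}{2W+2Bu/3}\Big).\tag{4}$$

## 3 Sub-Gradient SVRG with Momentum Extrapolation

Algorithm 1 is divided into epochs. Each epoch computes one full sub-gradient and runs $m$ rounds. Each round consists of two sweeps, and a sweep is the iteration (3) with geometrically decaying steps.

> **Algorithm 1.** Input: $\widetilde x^0$ and the parameters in (5)–(6).
>
> For $s=1,2,\dots$:
> 1. Set $\widetilde x=z^0=\widetilde x^{s-1}$ and compute $\phi'(\widetilde x)$.
> 2. For $j=1,\dots,m$:
>    - let $w^j$ be the final $x$ of Sweep$(z^{j-1},\theta_s)$;
>    - let $z^j$ be the final $y$ of Sweep$(w^j,\theta_s^2)$.
> 3. Set $\widetilde x^s=w^J$, where $J$ is independent and uniform on $\{1,\dots,m\}$.
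>
> **Sweep$(z,\omega)$.** Set $x_0=y_0=z$. For $k=1,\dots,\ell_s$, draw a fresh index $i_k$, form $v_k$ by (2), and set
> $$\eta_k=\frac{\beta_s(1-\beta_s)^{k-1}}{8L},\qquad y_k=y_{k-1}-\eta_kv_k,\qquad x_k=z+\omega(y_k-z).$$

### 3.1 Momentum Extrapolation

Near $x_\star$, the $U$-component of $v_k$ is small, as in smooth SVRG. The $V$-component stays large, which rules out long steps. But $\phi$ is sharp along $V$, so a sweep ends very close to $x_\star+U$.

The second sweep of a round therefore both starts and ends near $x_\star+U$. This forces the $V$-components in $\sum_k\eta_kv_k$ to nearly cancel. While $x$ hardly moves, $y$ takes a step of size about $1/(8L)$ in a direction close to $U$. The next sweep removes the remaining error in $V$.

Extrapolating through two points on the floor of a valley is the idea of the ravine method of Gelfand and Tsetlin [8]. Related alternations of normal and tangential progress appear in [4, 5].

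### 3.2 Momentum Weight

The constants $G,L,\delta,\sigma,\kappa,\chi$ are defined in Section 4, and conservative bounds on them suffice. For a failure probability $\zeta\in(0,1)$, we set
$$m=\lceil128\kappa\rceil,\qquad\theta_1=\min\Big\{\frac{10^{-9}\zeta\sigma^2}{\kappa^2G^2},\ \frac{L\delta}{2G}\Big\},\qquad\theta_{s+1}=0.9\,\theta_s.\tag{5}$$
With $\tau_s=\log(1/\theta_s)$, we set
$$\beta_s=\frac{1}{1200\,\chi\log(10^7\kappa\chi s^2\tau_s/\zeta)},\qquad\ell_s=\lceil3\tau_s/\beta_s\rceil.\tag{6}$$
The numerical constants are not optimized.

### 3.3 Complexity Analysis

A stochastic step costs two component sub-gradients and $\mathcal O(d)$ arithmetic. Epoch $s$ uses $n+4m\ell_s$ component sub-gradients, so the epoch size grows like $s\log s$. The index $J$ can be drawn in advance, so the storage is $\mathcal O(d)$.

## 4 Convergence Analysis

We begin with the two conditions that replace smoothness.

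**Definition 1 (Upper Lipschitz Sub-Differential [18]).** The sub-differential of a convex function $h$ is $L$-upper Lipschitz at $x_\star$, with radius $\delta$, if
$$\operatorname{dist}(u,\partial h(x_\star))\le L\|x-x_\star\|\quad\text{whenever }\|x-x_\star\|\le\delta\text{ and }u\in\partial h(x).$$

**Definition 2 (Strict Complementarity).** The function $\phi$ satisfies strict complementarity with modulus $\sigma>0$ if $\partial\phi(x_\star)$ contains every $u\in V$ with $\|u\|\le\sigma$.

Such a $\sigma$ exists exactly when $0$ lies in the relative interior of $\partial\phi(x_\star)$. This holds for almost every linear perturbation of $\phi$ [6].

We make the following standing assumptions:

- $\phi$ is $\mu$-SC.
- Each $f_i$ satisfies Definition 1, and its sub-gradients have norm at most $G$ for $\|x-x_\star\|\le\delta$.
- Definition 2 holds with some $\sigma\le G$.

Let $D$ be any upper bound on both $\sigma$ and $\frac1n\sum_i\operatorname{diam}\partial f_i(x_\star)$. For instance, $D=2G$ is always valid. We put
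$$\kappa=L/\mu,\qquad\chi=GD/\sigma^2.$$
If the $f_i$ are $L$-smooth, then $V=\{0\}$ and we may take $\chi=1$.

**Normalization.** Algorithm 1 is invariant under replacing $f_i(x)$ by $(L/G^2)f_i(x_\star+Gx/L)$. In the lemmas, and in the proofs of Theorems 1 and 2, we therefore take $x_\star=0$ and $G=L=1$. Then $\mu=1/\kappa$ and $\chi=D/\sigma^2$. Inequality (9) below shows that $\kappa\ge1$. Dropping the index $s$, the parameters satisfy
$$\theta\le\min\Big\{\frac{\sigma^2}{1152},\frac\delta2\Big\},\quad\beta\le\frac{\sigma^2}{600D}\le\frac\sigma{600},\quad(1-\beta)^\ell\le\theta^3,\quad\frac1{16}\le\sum_k\eta_k\le\frac18.\tag{7}$$

Since $\partial\phi(0)=\frac1n\sum_i\partial f_i(0)$, any two elements of $\partial f_i(0)$ differ by a vector in $V$. They therefore have the same $U$-component $c_i$, and $\sum_ic_i=0$. Define
$$e_i(x)=f_i'(x)_U-c_i,\qquad\bar e(x)=\frac1n\sum_ie_i(x),\qquad H(x)=\frac1n\sum_i\|e_i(x)\|^2.$$
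Definition 1 gives $\|e_i(x)\|\le\|x\|$ for $\|x\|\le\delta$. Also,
$$(v_k)_U=e_{i_k}(x_{k-1})-\big(e_{i_k}(\widetilde x)-\bar e(\widetilde x)\big).\tag{8}$$

For epoch $s$, let
$$\Psi_s(x)=\|x_U\|^2+\frac{\beta_sm}{32}H(x),\qquad R_s^2=\frac{\sigma^2\theta_s^3}{1152},\qquad p_s=\ell_s\exp\Big(-\frac1{600\chi\beta_s}\Big).$$
A point $z$ is *admissible* for epoch $s$ if $\|z_U\|\le R_s$ and $\|z_V\|\le\sigma\theta_s/64$. The key result is a bound for one epoch.

**Lemma 1.** Condition on the past, and suppose that $\widetilde x^{s-1}$ is admissible for epoch $s$. Put $Q=\Psi_s(\widetilde x^{s-1})+1300\kappa^2\theta_s^4$. Then there is an event $A$ with
$$\mathbb E\big[\Psi_s(\widetilde x^s)\mathbf 1_A\big]\le Q/2,\qquad\mathbb P(A^c)\le Q/R_s^2+2mp_s,$$
on which $\|\widetilde x^s_U\|\le2R_s$ and $\|\widetilde x^s_V\|\le\sigma\theta_s^3/128$.

Lemma 1 is proved in the Appendix from the next two lemmas.

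**Lemma 2 (Drift and variance bounds).** Let $\|x\|\le\delta/2$. Then:

(a) $\langle\phi'(x),x_V\rangle\ge\sigma\|x_V\|-\frac12\|x_U\|^2$.

(b) $2\langle\bar e(x),x_U\rangle\ge\|x_U\|^2/\kappa+H(x)-\|x_V\|^2$.

(c) If $x_{k-1}$ and $\widetilde x$ have norm at most $\min\{\delta/2,\sigma/3\}$, then $\|v_k\|\le3$ and $\mathbb E_{i_k}\|v_k\|^2\le9D$.

*Proof.* Let $q_i(x)=\max_{u\in\partial f_i(0)}\langle u,x\rangle$ and $r_i(x)=f_i(x)-f_i(0)-q_i(x)$. For $\|x\|\le\delta$, we have
$$r_i(x)\le\tfrac12\|x\|^2,\qquad\frac1n\sum_ir_i(x)\ge\frac{\|x\|^2}{2\kappa}.\tag{9}$$
The first bound follows by integrating $\langle f_i'(tx),x\rangle\le q_i(x)+t\|x\|^2$ over $t\in[0,1]$. The second is strong convexity, since $\frac1n\sum_iq_i$ is the support function of $\partial\phi(0)$.

(a) This support function is at least $\sigma\|x_V\|$ at $x$, and it vanishes at $x_U$. By convexity and (9),
$$\langle\phi'(x),x_V\rangle\ge\phi(x)-\phi(x_U)\ge\sigma\|x_V\|-\tfrac12\|x_U\|^2.$$

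(b) We adapt an argument for functions with a quadratic upper bound [10]. Write $e_i=e_i(x)$, and compare $x$ with the point $x_V+e_i$, whose norm is at most $\delta$. The two points differ by a vector in $U$, and $q_i$ is affine along $U$ with slope $c_i$. Hence
$$\tfrac12\|x_V\|^2+\tfrac12\|e_i\|^2\ge r_i(x_V+e_i)\ge r_i(x)+\langle e_i,e_i-x_U\rangle.$$
Averaging over $i$ and using (9) gives (b).

(c) The first bound is immediate from (2). By Definition 1, the average of $\|f_i'(x_{k-1})-f_i'(\widetilde x)\|$ is at most $D+2\sigma/3$. The set $\partial\phi(0)$ contains $0$ and has diameter at most $D$, so $\|\phi'(\widetilde x)\|\le D+\sigma/3$. Thus $\mathbb E\|v_k\|^2\le3\,\mathbb E\|v_k\|\le9D$. ∎

The next lemma is a version of geometric step decay [3, 9, 22] for a function that is sharp only along $V$, and only above a small scale.

**Lemma 3 (One sweep).** Consider a sweep with weight $\omega\le\theta$ and a snapshot as in Lemma 2(c). Suppose that $\|(x_0)_V\|\le\sigma\omega/64$. Suppose also that, for every choice of indices, all iterates satisfy $\|x_k\|\le\theta$ and $\|(x_k)_U\|\le2R$. Then, with probability at least $1-p$,
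$$\|(x_\ell)_V\|\le\sigma\theta^3/128.\tag{10}$$

*Proof.* Put
$$N_k=\|(x_k)_V\|,\qquad a_k=\frac{\sigma\omega(1-\beta)^k}{64},\qquad b=\frac{8R^2}{\sigma}=\frac{\sigma\theta^3}{144}.$$
We have $x_k=x_{k-1}-\gamma_kv_k$, where
$$\gamma_k=\omega\eta_k=8\beta a_{k-1}/\sigma=8(a_{k-1}-a_k)/\sigma.$$

Call step $k$ *high* if $N_{k-1}>b+a_{k-1}$. At a high step, the inequality $\sqrt{N^2+u}\le N+u/(2N)$ gives
$$N_k\le N_{k-1}+\gamma_kX_k,\qquad X_k:=-\frac{\langle v_k,(x_{k-1})_V\rangle}{N_{k-1}}+\frac{4\beta}\sigma\|v_k\|^2.$$
By Lemma 2(a), Lemma 2(c) and (7),
$$\mathbb E_{i_k}X_k\le-\sigma+\frac{2R^2}b+\frac{36\beta D}\sigma\le-\frac\sigma2,\qquad|X_k|\le\tfrac43\|v_k\|.$$
Let $M_k=X_k-\mathbb E_{i_k}X_k$ at high steps, and $M_k=0$ otherwise. These martingale differences are bounded by $8$ and have conditional variance at most $16D$.

Fix $j<\ell$. Apply (4) to $\gamma_kM_k/\gamma_{j+1}$, with $B=8$, $W=16D/\beta$ and $u=\sigma/(4\beta)$. Since $\sigma\le D$, we get
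$$\mathbb P\Big(\sum_{k=j+2}^\ell\gamma_kM_k\ge2a_j\Big)\le\exp\Big(-\frac{\sigma^2}{600\beta D}\Big).$$
With probability at least $1-p$, none of these $\ell$ events occurs. Assume this, and let $j$ be the last index with $N_j\le b+a_j$. It exists because $N_0\le a_0$. If $j<\ell$, then steps $j+2,\dots,\ell$ are high, so
$$\begin{aligned}N_\ell&\le b+a_j+3\gamma_{j+1}-\frac\sigma2\sum_{k=j+2}^\ell\gamma_k+2a_j\\&\le b+3a_j+\tfrac72\gamma_{j+1}-4(a_j-a_\ell)\ \le\ b+4a_\ell.\end{aligned}$$
The last step uses $\frac72\gamma_{j+1}=28\beta a_j/\sigma\le a_j$. The same bound is trivial if $j=\ell$. Finally,
$$b+4a_\ell\le\frac{\sigma\theta^3}{144}+\frac{\sigma\theta^4}{16}\le\frac{\sigma\theta^3}{128}.\qquad∎$$

### 4.1 Convergence Properties for Case 3

**Theorem 1 (Non-Smooth Components).** Let the standing assumptions hold, and let $\|\widetilde x^0-x_\star\|\le\theta_1^2G/L$. With probability at least $1-\zeta$, Algorithm 1 satisfies
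$$\phi(\widetilde x^s)-\phi(x_\star)\le\frac{G^2}L\,\theta_s^3\le\frac{G^2}L\Big(\frac34\Big)^s\qquad\text{for all }s\ge1.$$

*Proof.* Let $\mathcal E_0$ be the whole probability space. Let $\mathcal E_s$ be the event that $\mathcal E_{s-1}$ holds, that $\widetilde x^{s-1}$ is admissible for epoch $s$, and that the event $A$ of Lemma 1 occurs in epoch $s$. Put
$$\Gamma_s=\mathbb E\big[\Psi_s(\widetilde x^{s-1})\mathbf 1_{\mathcal E_{s-1}}\big].$$

Since $\beta_s$ decreases, $\Psi_{s+1}\le\Psi_s$. Lemma 1 then gives
$$\Gamma_{s+1}\le\Gamma_s/2+650\kappa^2\theta_s^4.$$
Also, $\Gamma_1\le(1+\beta_1m/32)\theta_1^4\le2\kappa\theta_1^4$. Since $2500+650\le0.9^4\cdot5000$, induction yields $\Gamma_s\le5000\kappa^2\theta_s^4$.

On $\mathcal E_{s-1}$, we have $\|\widetilde x_V^{s-1}\|\le\sigma\theta_s/64$. This follows from the hypothesis if $s=1$, and from Lemma 1 otherwise. So $\widetilde x^{s-1}$ can fail to be admissible only if $\Psi_s(\widetilde x^{s-1})>R_s^2$. By Markov's inequality and Lemma 1,
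$$\mathbb P(\mathcal E_{s-1}\setminus\mathcal E_s)\le\frac{2\Gamma_s+1300\kappa^2\theta_s^4}{R_s^2}+2mp_s\le\frac{1.4\cdot10^7\kappa^2\theta_s}{\sigma^2}+2mp_s.$$

The first terms sum to at most $0.14\zeta$, by (5). For the second terms, put $\Lambda_s=1/(600\chi\beta_s)$. Then $\ell_s\le2400\chi\tau_s\Lambda_s$ and $m\le129\kappa$. Using $\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$ and (6),
$$2mp_s\le10^6\kappa\chi\tau_se^{-\Lambda_s/2}=0.1\,\zeta/s^2.$$
Hence all the events $\mathcal E_s$ hold together with probability at least $1-\zeta$.

On $\mathcal E_s$, inequality (9) and the Lipschitz bound give
$$\phi(\widetilde x^s)-\phi(0)\le\tfrac12\|\widetilde x^s_U\|^2+\|\widetilde x_V^s\|\le2R_s^2+\sigma\theta_s^3/128\le\theta_s^3.\qquad∎$$

**Corollary 1 (Overall Complexity).** Suppose that $G$ also bounds the sub-gradients on a known closed convex set containing $x_\star$. Let $T_0=\lceil4\kappa^2/(\zeta\theta_1^4)\rceil$ and $\epsilon\le\theta_1^3$. With probability at least $1-2\zeta$, a point with gap at most $\epsilon G^2/L$ is found using
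$$T_0+\mathcal O\Big(n\log\frac1\epsilon+\kappa\chi\,\log^2\frac1\epsilon\,\log\frac{\kappa\chi\log(1/\epsilon)}\zeta\Big)\tag{11}$$
component sub-gradients. The hidden constant is absolute.

*Proof.* On that set, the projected stochastic sub-gradient method with steps $1/(\mu t)$ satisfies $\mathbb E\|x_T-x_\star\|^2\le4G^2/(\mu^2T)$ [17, Lemma 1]. By Markov's inequality, $x_{T_0}$ meets the hypothesis of Theorem 1 with probability at least $1-\zeta$.

Run Algorithm 1 from this point until the first $S$ with $\theta_S^3\le\epsilon$. Both $S$ and $\tau_S$ are $\mathcal O(\log(1/\epsilon))$. Summing $n+4m\ell_s$ over $s\le S$ gives (11). ∎

### 4.2 Convergence Properties for Polyhedral Losses

For piecewise linear losses, the full sub-gradient never has to be refreshed.

**Theorem 2 (One Full Sub-Gradient).** In addition to the standing assumptions, let $f_i=h_i+g$ and $f_i'=h_i'+g'$, where each $h_i$ is convex polyhedral and $g$ is a common convex regularizer. Take $\delta$ so small that $\partial h_i(x)\subseteq\partial h_i(x_\star)$ for $\|x-x_\star\|\le\delta$. Then Theorem 1 remains true if (2) uses the snapshot $\widetilde x^0$ in every epoch, with epoch $s$ still starting at $\widetilde x^{s-1}$. The term $n\log(1/\epsilon)$ in (11) becomes $n$.

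*Proof.* We have $h_i'(\widetilde x^0)+g'(0)\in\partial f_i(0)$. So
$$e_i(\widetilde x^0)=\big(g'(\widetilde x^0)-g'(0)\big)_U,$$
which does not depend on $i$. By (8), $(v_k)_U=e_{i_k}(x_{k-1})$.

The snapshot in (2) enters the proof of Lemma 1 in three places. The first is Lemma 2(c), which applies because $\|\widetilde x^0\|\le\theta_1^2$. The second is the bound $\|(v_k)_U\|\le3\theta$, which now follows from $\|x_{k-1}\|\le\theta$. The third is the last term of (15), which can now be replaced by zero. Lemma 1 and the proof of Theorem 1 therefore hold unchanged. ∎

### 4.3 Convergence Properties without Extrapolation

Suppose that $n=1$ and that every sweep restarts from the last $x$. Then both (3) and Algorithm 1 reduce to the sub-gradient method. The following bound shows that this method stays slow, however close to the solution it starts.

**Theorem 3 (Lower Bound).** For $x=(u,t)\in\mathbb R^2$, let
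$$\phi(u,t)=\max_\pm\big\{\pm u(1-t)+u^2+t^2/2\big\},$$
and let $\phi'$ return the gradient of an active piece. This function satisfies the standing assumptions with $x_\star=0$. Start at $x_0=(0,t_0)$, where $0<t_0\le1/4$. Iterate $x_k=x_{k-1}-\gamma_k\phi'(x_{k-1})$ with arbitrary, possibly adaptive, steps $\gamma_k\ge0$. As long as the iterates stay in $[-\frac14,\frac14]^2$,
$$\phi(x_T)-\phi(x_\star)\ge\frac1{8(4T+1/t_0)^2}.$$
They always stay there if all $\gamma_k\le1/4$.

*Proof.* Both pieces are strongly convex quadratics, and $\partial\phi(0)=[-1,1]\times\{0\}$. Together with Proposition 1 below, this gives the standing assumptions.

In the square, $\phi'(u,t)=(\pm h,\ t-|u|)$. Here the sign is that of $u$ (either sign if $u=0$), and $h=1-t+2|u|\in[\frac34,\frac74]$. Let $\Phi=t+u^2/4$. One step changes $\Phi$ to
$$\begin{aligned}\Phi^+&=\Phi-\gamma t+\gamma|u|\Big(1-\frac h2\Big)+\frac{\gamma^2h^2}4\\&\ge\Phi-\gamma\Phi+\frac9{64}\gamma^2\ \ge\ \Phi-\frac{16}9\Phi^2.\end{aligned}$$
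Since $\Phi\le17/64$ in the square, $\Phi>0$ implies $\Phi^+>0$ and $1/\Phi^+\le1/\Phi+4$. Thus $\Phi(x_T)\ge1/(4T+1/t_0)$. The bound follows from $\Phi(x)\le2\|x\|$ and $\phi(x)\ge\|x\|^2/2$.

Finally, $t^+=(1-\gamma)t+\gamma|u|$ and $|u^+|=\big|(1-2\gamma)|u|-\gamma(1-t)\big|$. So $[-\frac14,\frac14]\times[0,\frac14]$ is invariant when $\gamma\le1/4$. ∎

## 5 Examples

Definition 1 holds for many common losses and regularizers, including some with curved kinks or infinitely many pieces.

**Proposition 1.** Each of the following satisfies Definition 1 at every point, for some $L$ and $\delta$:

(a) a finite maximum of convex functions with locally Lipschitz gradients;

(b) the Euclidean norm;

(c) the largest eigenvalue of a symmetric matrix.

The property is preserved by sums and by composition with affine maps.

*Proof.* (a) Near $x_\star$, only pieces active at $x_\star$ can be active. Each of their gradients moves by $\mathcal O(\|x-x_\star\|)$.

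(b) The norm is smooth away from $0$. Its sub-differential at $0$ contains all of its other sub-differentials.

(c) The sub-differential at $X$ is the convex hull of the matrices $uu^T$, where $u$ is a top unit eigenvector of $X$. Such a vector satisfies
$$\|(X_\star-\lambda_{\max}(X_\star)I)u\|\le2\|X-X_\star\|.$$
Hence $u$ lies within $\mathcal O(\|X-X_\star\|)$ of a top unit eigenvector of $X_\star$.

The last claim follows from the sum and chain rules. ∎

Under strong convexity and strict complementarity, Theorem 1 therefore covers overlapping group Lasso, isotropic total variation, worst-case losses over finitely many scenarios, and eigenvalue penalties. Theorem 2 covers binary, multi-class and structured SVM, as well as quantile regression.

For the binary SVM, strict complementarity means that some dual solution lies strictly between its bounds at every point on the margin. If $k\ge1$ points lie on the margin, one can take $D=\mathcal O(kG/n)$. Note that $\chi$ grows with $n$ when $k$ stays bounded.

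## 6 Discussion and Conclusion

For non-smooth sums, the estimator (2) reduces the variance only along $U$, and this is enough. Sharpness controls the noise along $V$, and the auxiliary variable of FSVRG supplies the long step along $U$. The number of full passes is then the same as for smooth SVRG.

The result has several limitations.

- It concerns Algorithm 1, and gives no rate for the averaged, constant-step method of [19].
- The warm-start cost $T_0$ is a polynomial of high degree in the problem constants and $1/\zeta$. We report no experiments and make no claim about practical speed.
- We do not know whether the second factor of $\log(1/\epsilon)$ is necessary.
- We assume strict complementarity. Some condition of this kind is needed for a dimension-free bound, because the classical hard instance $\max_jx_j+\frac\mu2\|x\|^2$ [16] satisfies Definition 1 with $L=\mu$.

## APPENDIX: Proof of Lemma 1

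We drop the index $s$ and write $\widetilde x=\widetilde x^{s-1}$. First consider one round that starts at an admissible point $z$. Let $w$ and $z^+$ be the outputs of its two sweeps.

**Deterministic bounds.** By (7), $\theta^2\le R$, and every admissible point has norm at most $\theta/4$. While the iterates have norm at most $\theta$, we have $\|v_k\|\le3$. A sweep with weight $\omega$ then moves $x$ by at most $3\omega/8$. By induction, all iterates $x_k$ of both sweeps have norm at most $\theta$.

Equation (8) now gives $\|(v_k)_U\|\le3\theta$. Hence
$$\|(x_k-z)_U\|\le\tfrac38\theta^2\ \text{ in the first sweep},\qquad\|x_k-w\|\le\tfrac38\theta^2\ \text{ in the second}.\tag{12}$$
In particular, $\|(x_k)_U\|\le2R$ in both sweeps.

**The $V$-component.** Call the round *regular* if both sweeps satisfy (10). Lemma 3 applies to the first sweep. If that sweep satisfies (10), then $\|w_V\|\le\sigma\theta^2/64$, so Lemma 3 also applies to the second. The round is therefore regular with probability at least $1-2p$.

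The second sweep returns $z^+=(x_\ell-(1-\theta^2)w)/\theta^2$. In a regular round,
$$\|z_V^+\|\le\frac2{\theta^2}\cdot\frac{\sigma\theta^3}{128}=\frac{\sigma\theta}{64}.\tag{13}$$

**The $U$-component.** Condition on a first sweep that satisfies (10). Expectations in this step are over all outcomes of the second sweep. Each of its iterates $x$ satisfies $\|x-w\|\le\theta^2$ and $\|x_V\|\le\theta^2$. Since $\|\bar e(x)\|^2\le H(x)$, we have
$$2|\langle\bar e(x),x-w\rangle|\le\tfrac14H(x)+4\theta^4,\qquad\|x_U\|^2\ge\tfrac12\|w_U\|^2-\theta^4.$$
With Lemma 2(b), these give
$$2\langle\bar e(x),w_U\rangle\ge\frac{\|w_U\|^2}{2\kappa}+\frac34H(x)-6\theta^4.\tag{14}$$

Next, split $\sum_k\eta_k(v_k)_U$ into the two parts in (8). Apply the Cauchy–Schwarz inequality to the first part. The second part is a sum of independent centered vectors, and $\sum_k\eta_k^2\le\beta/64$. Hence
$$\mathbb E\Big\|\sum_k\eta_k(v_k)_U\Big\|^2\le\frac14\sum_k\eta_k\,\mathbb EH(x_{k-1})+\frac\beta{32}H(\widetilde x).\tag{15}$$

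We have $z_U^+=w_U-\sum_k\eta_k(v_k)_U$, and the conditional mean of $(v_k)_U$ is $\bar e(x_{k-1})$. Expanding the square and using (7), (14) and (15),
$$\mathbb E\|z_U^+\|^2\le\Big(1-\frac1{32\kappa}\Big)\|w_U\|^2-\frac12\sum_k\eta_k\,\mathbb EH(x_{k-1})+\frac\beta{32}H(\widetilde x)+\theta^4.$$

In the negative sum we keep only the term $k=1$, which contributes $-\frac\beta{16}H(w)$. By (12) and Young's inequality,
$$\Big(1-\frac1{64\kappa}\Big)\|w_U\|^2\le\|z_U\|^2+9\kappa\theta^4.$$
Since $m\ge128\kappa$,
$$\frac1{64\kappa}\|w_U\|^2+\frac\beta{16}H(w)\ge\frac2m\Psi(w).$$
Combine these bounds and average over the first sweep. Restricting a non-negative quantity to regular rounds only lowers its expectation, so
$$\mathbb E\Big[\Big(\|z_U^+\|^2+\frac2m\Psi(w)\Big)\mathbf 1_{\rm regular}\Big]\le\|z_U\|^2+\frac\beta{32}H(\widetilde x)+10\kappa\theta^4.\tag{16}$$

**Summing over the epoch.** We telescope as in the analysis of SVRG [12]. Let $A_j$ be the event that rounds $1,\dots,j$ are regular and that $z^0,\dots,z^j$ are admissible. Let $B_j$ be the event that $A_{j-1}$ holds and round $j$ is regular. By (13), $\|z_U^j\|>R$ on $B_j\setminus A_j$. Applying (16) on $A_{j-1}$ gives
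$$\begin{aligned}&\mathbb E\big[\|z_U^j\|^2\mathbf 1_{A_j}\big]+R^2\,\mathbb P(B_j\setminus A_j)+\frac2m\mathbb E\big[\Psi(w^j)\mathbf 1_{A_m}\big]\\&\qquad\le\mathbb E\big[\|z_U^{j-1}\|^2\mathbf 1_{A_{j-1}}\big]+\frac\beta{32}H(\widetilde x)+10\kappa\theta^4.\end{aligned}$$
Sum over $j$, and use $z^0=\widetilde x$, $m\le129\kappa$ and the uniform choice of $J$. This yields
$$R^2\sum_{j=1}^m\mathbb P(B_j\setminus A_j)+2\,\mathbb E\big[\Psi(\widetilde x^s)\mathbf 1_{A_m}\big]\le Q.$$

Take $A=A_m$. Since $\mathbb P(A_{j-1}\setminus B_j)\le2p$, both inequalities of Lemma 1 follow. On $A$, every $w^j$ satisfies $\|w^j_U\|\le2R$ and $\|w_V^j\|\le\sigma\theta^3/128$, and so does $\widetilde x^s$. ∎
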